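# Signal Propagation Provably Suffices for Training Deep Linear Networks of Any Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a depth-$L$ linear network with Gaussian initialization whose hidden layers have arbitrary sparsity patterns, variances and within-layer weight sharing. We show that if the untrained network preserves the length of each input with high enough probability, then gradient descent converges to a global minimum at the rate of linear regression. The required probability depends on the data and not on the depth, size or architecture. Conversely, if the typical length collapses, gradient descent stalls. It follows that every architecture needs width $\widetilde\Omega(L)$ and $\widetilde\Omega(L^2)$ parameters. Both bounds are attained by a network whose interior layers have fan-in four, whereas fully-connected networks need $\widetilde\Omega(L^3)$ parameters.

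## 1 Introduction

Initialization schemes are designed so that a signal keeps its length as it crosses the untrained network (Glorot & Bengio, 2010). This is a property of one forward pass. Convergence depends on gradients and curvature along a whole trajectory, so it is unclear why the first should imply the second.

For fully-connected linear networks, convergence has instead been explained by width. Gradient descent needs exponential time at width one (Shamir, 2018), converges linearly at width $\widetilde\Omega(L)$ (Du & Hu, 2019), and needs superpolynomial time at width $L^{1-\gamma}$ for any fixed $\gamma>0$ (Hu et al., 2020). In a fully-connected layer, a single number fixes the neuron count, the fan-in and the parameter count. In a convolutional or sparse layer these quantities come apart, and the theory does not say which one matters.

The proof of Du & Hu (2019) offers a hint. Its spectral estimates all descend from their Lemma 6.1, which says that a product of wide Gaussian matrices preserves the length of a fixed vector. However, they apply that lemma to forward, backward and intermediate products. They also use a Kronecker factorization of the Gram matrix, which sparsity and weight sharing destroy. We therefore ask:

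> *Is it enough that the untrained network preserves the length of its input, whatever its layers look like? If so, how small can a trainable network of depth $L$ be?*

**Our Contribution:** We prove that it is enough (Theorem 4.1), and we determine the smallest size up to a logarithm (Corollary 4.7). The main features are as follows.

- The hypothesis concerns only the last hidden layer, at initialization, on one input at a time. Nothing is assumed about gradients or intermediate layers.
- The hypothesis does not strengthen with depth. In particular, a Gaussian limit for the initial output implies trainability, however fast the depth grows (Corollary 4.2).
- The same random variable gives a lower bound for all architectures (Theorem 4.3). For a single example, it need not even be concentrated (Theorem 4.4).
- For fixed data, convolutional networks need only $O(L)$ channels, and sparse networks need only constant fan-in (Propositions 4.5 and 4.6).

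**Our Technique:** The output is linear in each layer separately, and we use this three times. First, the gradient norms of all layers have the same law, which the forward signal determines. Second, a large Hessian block would make one of these norms fluctuate. Third, the Hessian blocks are harmonic functions of the weights, so a bound at one random point extends to a ball containing the trajectory.

## 2 Related Work

### 2.1 Optimization for Deep Linear Neural Networks

**Trajectory Analysis:** Arora et al. (2019) proved convergence from nearly balanced initializations with a deficiency margin. Hu et al. (2020) and Zou et al. (2020) obtained widths independent of depth, using orthogonal initialization and residual connections respectively. Chizat et al. (2024) and Zhang & Peyré (2026) treated feature-learning scalings. All of these works use dense layers. Our final induction follows the Gram matrix method of Du & Hu (2019).

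**Signal Propagation:** Schoenholz et al. (2017) argued from mean-field calculations and experiments that propagation predicts trainability. Hanin & Rolnick (2018) and Hanin & Nica (2020) identified the sum of reciprocal widths as the parameter governing fluctuations at initialization. Littwin et al. (2021) related moments of forward and backward norms, an idea close to our Lemma 6.1.

### 2.2 Optimization for Other Architectures

The closest general result we know is that of Zhu et al. (2022). They bound the Hessian of networks on directed acyclic graphs, at fixed depth, as the minimum fan-in grows. Yang & Littwin (2021) and Robin et al. (2024) also fix the depth. Yang & Wang (2023) control the initial kernel of randomly pruned ReLU networks at fan-in $\widetilde\Omega(L^6)$. These works allow nonlinear activations, which we do not. For linear networks, our criterion is uniform in depth and allows bounded fan-in.

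Several of our ideas have relatives in probability. In a Wiener chaos of fixed degree, asymptotic normality is equivalent to concentration of the gradient norm (Nualart & Ortiz-Latorre, 2008) and to smallness of the Hessian (Nourdin et al., 2009). Lemmas 6.1 and 6.2 are degree-free counterparts for multilinear forms. Viewing sparse matrix products as directed polymers goes back to Cook & Derrida (1990). Appendix C uses the standard second-moment and fractional-moment methods for polymers (Bolthausen, 1989; Derrida et al., 1993). Appendix D uses volume preservation as in gravitational allocation (Chatterjee et al., 2010).

## 3 Preliminaries

### 3.1 Notation

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L^p}$ stand for the Euclidean or operator norm, the Frobenius norm, and the $L^p$ norm of a random variable. We write $u_+=\max(u,0)$. The letters $C,c>0$ denote universal constants that may change between occurrences.

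### 3.2 Problem Setup

Let $L\ge2$. An *architecture* is any choice of fixed matrices $E_{i,a}\in\mathbb R^{m_i\times m_{i-1}}$, for $1\le i<L$ and $1\le a\le n_i$. Layer $i$ has width $m_i$, parameters $w_i\in\mathbb R^{n_i}$, and weight matrix
$$W_i=\sum_{a} w_{i,a}E_{i,a}.$$
This covers dense, pruned, convolutional, butterfly and tensor-train layers. The readout $W_L\in\mathbb R^{d\times m_{L-1}}$ is dense, and its entries form $w_L$. Put
$$\theta=(w_1,\dots,w_L),\qquad H=W_{L-1}\cdots W_1,\qquad F=d^{-1/2}W_LH .$$

Given inputs $X$ and labels $Y$, the loss is $\ell(\theta)=\frac12\|FX-Y\|_F^2$. We draw $\theta(0)\sim\mathcal N(0,I)$ and iterate $\theta(t+1)=\theta(t)-\eta\nabla\ell(\theta(t))$. Taking the $E_{i,a}$ to be matrix units divided by $\sqrt m$ gives the setting of Du & Hu (2019).

Let $\Phi$ minimize $\frac12\|\Phi X-Y\|_F^2$ over all matrices, with value $\mathsf{OPT}$. Let $\lambda_1\ge\dots\ge\lambda_r$ be the nonzero eigenvalues of $XX^\top$, and let $\kappa=\lambda_1/\lambda_r$.

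### 3.3 On the Scaling

We assume the Xavier normalization $\mathbb E\|Hx\|^2=\|x\|^2$ for $x$ in the column span of $X$. This does not restrict the architecture. With $\Sigma=\mathbb E[H^\top H]$, the map $H$ vanishes on $\ker\Sigma$. Replacing $(H,X)$ by $(H(\Sigma^{1/2})^\dagger,\Sigma^{1/2}X)$ therefore enforces the normalization and leaves $\ell$ unchanged. The quantities $\Phi$ and $\lambda_i$ then refer to the new inputs.

For a unit vector $x$ in the span of $X$, let $Z(x)=\|Hx\|^2$ at initialization, so that $\mathbb EZ(x)=1$. With the convex function $\psi(z)=(|z-1|-\frac1{20})_+$, define
$$q=-\log\,\sup_x\mathbb E\,\psi(Z(x)),\qquad h=\sup_x\mathbb E\sqrt{Z(x)} .$$
Large $q$ means that lengths are reliably preserved. Small $h$ means that they typically collapse. We always have $q\ge-\log2$ and $h\le1$.

## 4 Main Results

**Theorem 4.1.** *Let $\delta\in(0,1)$. For any architecture, suppose that*
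$$q\ \ge\ C\kappa\Big(rd\,(1+\|\Phi\|^2)+\log\frac1\delta\Big)\tag{1}$$
*and $0<\eta\le d/(3L\lambda_1)$. Then, with probability at least $1-\delta$, for all $t$,*
$$\ell(t)-\mathsf{OPT}\le\Big(1-\frac{2\eta L\lambda_r}{3d}\Big)^t\big(\ell(0)-\mathsf{OPT}\big).$$

At the largest allowed step size, relative error $\epsilon$ takes $O(\kappa\log\frac1\epsilon)$ iterations.

**Corollary 4.2.** *Fix the data, and take a sequence of architectures of arbitrary depths. Suppose that for every unit $x$ in the span of $X$, the first coordinate of $\sqrt d\,F(0)x$ converges in law to $\mathcal N(0,1)$. Then the conclusion of Theorem 4.1 holds with probability tending to one.*

*Proof.* The characteristic function of that coordinate is $\mathbb Ee^{-u^2Z(x)/2}$, so $Z(x)\to1$ in probability. Since $Z(x)\ge0$ has mean one, convergence also holds in $L^1$. It is uniform in $x$ because $Z$ is a quadratic form on a space of fixed dimension. Hence $q\to\infty$. ∎

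The next theorem, proved in Appendix A, goes in the other direction.

**Theorem 4.3.** *For any architecture, the following holds with probability at least $1-11rd\,h^{1/6}$. For all step sizes $\eta_s\ge0$ and all $t$ with*
$$\sum_{s<t}\eta_s\le\frac{h^{-1/6}}{L^{3/2}\lambda_1(1+\|\Phi\|)},$$
*the predictions satisfy $\|F(t)X\|_F\le h^{1/6}\|X\|$. Moreover,*
$$h\le\exp\Big(-c\sum_{i<L}\frac1{\min(m_i,n_i)}\Big).\tag{2}$$

Between these theorems lie networks whose signal survives without concentrating. For a single example, survival alone is enough (Appendix D).

**Theorem 4.4.** *Let $r=d=\lambda_1=1$, and suppose $\Pr[Z<\zeta]\le\delta$ for some $\zeta,\delta\in(0,\frac12)$. For any architecture, with probability at least $1-16\delta$, the gradient flow $\dot\theta=-\nabla\ell$ satisfies*
$$\sqrt{2(\ell(t)-\mathsf{OPT})}\le\frac1{Lt}\Big(\frac{1+\|\Phi\|}{\zeta\delta}\Big)^{C}\qquad\text{for all }t>0.$$

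We now estimate $q$ for two families. In a *channel network*, the signal $z_i$ is a matrix with $k_i$ rows, called channels, and
$$z_i=k_i^{-1/2}\sum_aV_{i,a}\,z_{i-1}\,S_{i,a}.$$
The $V_{i,a}$ are dense parameter matrices. The $S_{i,a}$ are arbitrary fixed matrices, such as shifts, pooling maps or graph adjacency matrices.

**Proposition 4.5.** *A channel network has $q\ge c\big(\sum_{i<L}1/k_i\big)^{-1}-C$.*

The proof is in Appendix B. Thus $CL\kappa\,(rd(1+\|\Phi\|^2)+\log\frac1\delta)$ channels suffice, with no further dependence on image or filter size. The fully-connected case recovers the convergence guarantee of Du & Hu (2019), with $\kappa$ in place of $\kappa^3$.

In a *sparse network*, $L\ge3$, all hidden widths equal $m$, and $W_1$ is dense with variance $1/m$. For $1<i<L$, the entries $W_i(v,u)$ are separate parameters scaled to have variance $\pi_i(v,u)$, where $\pi_i$ is doubly stochastic. Consider two independent walks that move down the layers by $v_{i-1}\sim\pi_i(v_i,\cdot)$. Their largest expected number of repeat meetings is
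$$\nu=\max_{j,v}\sum_{1\le i<j}\Pr[v_i=v_i'\mid v_j=v_j'=v].$$

**Proposition 4.6.** *For a sparse network:*

1. *If $\nu<\frac12$, then $q\ge\log\frac{m(1-2\nu)}{10L}$.*
2. *In all cases, $q\ge c\,\nu^{-1/3}-C$.*
3. *If every row of every $\pi_i$ has at most two nonzero entries, then $h\le\sqrt m\,e^{-cL}$.*

The proof is in Appendix C. In the *radix-$b$ butterfly*, the neurons are the $m=b^n$ words of length $n$ over $b$ letters, and $\pi_i$ resamples the letter in position $i\bmod n$. The fan-in is $b$. Two walks that meet are together $s$ layers later with probability $b^{-\min(s,n)}$, so
$$\nu\le\frac1{b-1}+\frac Lm.\tag{3}$$

**Corollary 4.7.** *Fix $\delta$ and data with $\Phi X\ne0$. Some radix-4 butterfly with width $O(L)$ and $O(L^2)$ parameters satisfies the conclusion of Theorem 4.1. Conversely, suppose architectures of depth $L\to\infty$ reach loss $\mathsf{OPT}+\frac14\|\Phi X\|_F^2$, with probability at least $\frac12$, using total step size $L^{O(1)}$. Then the harmonic mean of their widths is $\Omega(L/\log L)$, and they have $\Omega(L^2/\log L)$ parameters.*

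*Proof.* For $b=4$ and $m\ge12L$, inequality (3) and Proposition 4.6(1) give $q\ge\log(m/(60L))$. For the converse, Theorem 4.3 forces $h\ge L^{-O(1)}$. By (2), both $\sum1/m_i$ and $\sum1/n_i$ are $O(\log L)$. Finally, $\sum n_i\cdot\sum1/n_i\ge(L-1)^2$. ∎

At radix 4, our constant is exponential in the right side of (1). By Proposition 4.6(2), a radix polynomial in that quantity gives the same orders in $L$ with polynomial constants. At radix 2, by Proposition 4.6(3), polynomial total step size requires width exponential in $L$.

## 5 Proof Overview

The normal equations give $\ell-\mathsf{OPT}=\frac12\|(F-\Phi)X\|_F^2$. We may therefore restrict $H$, $F$ and $\Phi$ to the span of $X$, which we identify with $\mathbb R^r$.

For $R\in\mathbb R^{d\times r}$, define
$$f_R(\theta)=\langle R,W_LH\rangle,\qquad G(\theta)R=L^{-1/2}\,\nabla f_R(\theta).$$
The function $f_R$ is linear in each block $w_i$, and $G(\theta)$ is a linear operator. The derivative of $F$ is $\sqrt{L/d}\;G^\top$.

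Put $R_t=(F(t)-\Phi)XX^\top$ and $\bar\eta=\eta L/d$. Let $\bar G_t$ be the average of $G$ over the segment from $\theta(t)$ to $\theta(t+1)$. Then
$$\theta(t+1)-\theta(t)=-\bar\eta\sqrt{d/L}\;G(\theta(t))R_t,\qquad F(t+1)-F(t)=-\bar\eta\,\bar G_t^\top G(\theta(t))R_t.\tag{4}$$
If $\bar G_t^\top G$ were the identity, the second equation would be gradient descent for linear regression, and $\theta$ would travel a distance of order $L^{-1/2}$. Section 6 shows that this operator is close to the identity on a ball of that size. Section 7 shows that the iterates stay in the ball.

## 6 Properties at Initialization

In this section $\theta\sim\mathcal N(0,I)$, $\|R\|_F=1$, and $\nabla_j$ is the gradient with respect to $w_j$.

**Lemma 6.1.** *The variables $\|\nabla_jf_R\|^2$, $1\le j\le L$, all have the same law, and $\mathbb E\,\psi(\|\nabla_jf_R\|^2)\le e^{-q}$.*

*Proof.* We have $f_R=\langle w_j,\nabla_jf_R\rangle$, and $\nabla_jf_R$ does not involve $w_j$. Integrating over $w_j$ gives
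$$\mathbb E\cos(\sqrt{2s}\,f_R)=\mathbb E\exp(-s\|\nabla_jf_R\|^2)\qquad(s\ge0).$$
The left side does not depend on $j$, and Laplace transforms determine laws.

For $j=L$, let $x_1,\dots,x_d$ be the rows of $R$. Then
$$\|\nabla_Lf_R\|^2=\sum_{a:\,x_a\ne0}\|x_a\|^2\,Z(x_a/\|x_a\|).$$
This is a convex combination, so the bound follows from the convexity of $\psi$. ∎

**Lemma 6.2.** *Suppose $q>0$. For $i\ne j$, the Hessian block $N=\nabla^2_{ji}f_R$ satisfies*
$$\mathbb E\big(\|N\|-\sqrt{2/q}\big)_+^2\le Ce^{-q/2}.$$

*Proof.* We have $\nabla_jf_R=Nw_i$, with $N$ independent of $w_i$. Condition on $N$, put $\sigma=\|N\|$, and suppose $\sigma^2\ge2/q$. By the singular value decomposition, $\|Nw_i\|^2=\sigma^2g^2+U$, where $g$ is standard normal and independent of $U$.

Let $g'$ be a further independent standard normal variable. The event $\{g^2\ge q/2+2,\ g'^2\le1\}$ has probability at least $ce^{-q/2}$. On it, the inequality $\psi(u)+\psi(v)\ge|u-v|-\frac1{10}$ gives
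$$\psi(\sigma^2g^2+U)+\psi(\sigma^2g'^2+U)\ge\sigma^2(q/2+1)-\tfrac1{10}\ge\sigma^2 .$$
Hence
$$\sigma^2\,\mathbf 1\{\sigma^2\ge2/q\}\le Ce^{q/2}\,\mathbb E\big[\psi(\|\nabla_jf_R\|^2)\mid N\big].$$
Take expectations and apply Lemma 6.1. ∎

The next lemma passes from a point to a ball, at a cost independent of the number of parameters.

**Lemma 6.3.** *Let $T(\theta)$ take values in a finite-dimensional normed space. Suppose that $T$ is separately linear in some of the blocks $w_i$ and does not depend on the others. For $p>1$ and $\tau,D\ge0$,*
$$\Big\|\sup_{\|\Delta\|\le D/\sqrt L}\big(\|T(\theta+\Delta)\|-2\tau\big)_+\Big\|_{L^p}\le2\,e^{\frac{D^2}{2(p-1)}}\,\big\|(\|T(\theta)\|-\tau)_+\big\|_{L^p}.$$

*Proof.* Let $g$ be an independent copy of $\theta$. By multilinearity and a Gaussian shift,
$$T(\theta+\Delta)=\mathbb E_g\,T(\theta+\Delta+g/\sqrt L)=\mathbb E_g\big[T(\theta+g/\sqrt L)\,\rho_\Delta(g)\big],$$
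where $\rho_\Delta(g)=\exp(\sqrt L\langle g,\Delta\rangle-L\|\Delta\|^2/2)$. This density has mean one, and its $L^{p/(p-1)}$ norm is at most $e^{D^2/(2(p-1))}$. The inequalities of Jensen and Hölder give
$$(\|T(\theta+\Delta)\|-2\tau)_+\le e^{\frac{D^2}{2(p-1)}}\Big(\mathbb E_g\big(\|T(\theta+g/\sqrt L)\|-2\tau\big)_+^p\Big)^{1/p}.$$
The right side does not involve $\Delta$.

Now $\theta+g/\sqrt L$ has the law of $\sqrt{1+1/L}\;\theta$. By homogeneity, $T(\theta+g/\sqrt L)$ has the law of $\alpha T(\theta)$ for some $1\le\alpha\le(1+1/L)^{L/2}<2$. Take $L^p$ norms in $\theta$ and use $(\alpha u-2\tau)_+\le2(u-\tau)_+$ for $u\ge0$. ∎

**Proposition 6.4.** *Suppose $q>0$. With probability at least $1-Cq\,5^{rd}e^{D^2-q/2}$,*
$$\sup_{\|\Delta\|\le D/\sqrt L}\|G(\theta+\Delta)-G(\theta)\|\le9D/\sqrt q .$$

*Proof.* Let $\tau=\sqrt{2/q}$. The diagonal Hessian blocks vanish, so at every point
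$$\|\nabla^2f_R\|\le\Big(\sum_{i\ne j}\|\nabla_{ji}^2f_R\|^2\Big)^{1/2}\le2\tau L+\Big(\sum_{i\ne j}(\|\nabla^2_{ji}f_R\|-2\tau)_+^2\Big)^{1/2}.$$
By Lemmas 6.2 and 6.3 with $p=2$, the supremum of the last sum over the ball has mean at most $CL^2e^{D^2-q/2}$. By Markov's inequality, $\sup\|\nabla^2f_R\|\le3\tau L$ except with probability $Cqe^{D^2-q/2}$.

This supremum is a seminorm in $R$. A union bound over a $\frac12$-net of size $5^{rd}$ bounds it by $6\tau L$ for all unit $R$. Integrating along a segment of length at most $D/\sqrt L$ changes $G$ by at most $6\tau D\le9D/\sqrt q$. ∎

**Proposition 6.5.** *Let $D_0=2\sqrt{rd}\,(1+\|\Phi\|)+2\sqrt{\log(2/\delta)}$. With probability at least $1-40\cdot9^{rd}e^{-q}-\delta/2$,*
$$\|G(\theta)^\top G(\theta)-I\|\le\tfrac15,\qquad\sqrt d\,\|F-\Phi\|_F\le D_0 .$$

*Proof.* The variable $\|GR\|^2$ is the average of the $\|\nabla_jf_R\|^2$. By convexity and Lemma 6.1, $\mathbb E\,\psi(\|GR\|^2)\le e^{-q}$. So $\big|\|GR\|^2-1\big|\le\frac1{10}$ except with probability $20e^{-q}$. A $\frac14$-net of size $9^{rd}$ gives the first claim.

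The same argument applied to $Z(x)$ gives $\|H\|^2\le\frac65$. Given $H$, the rows of $W_LH$ are independent $\mathcal N(0,H^\top H)$ vectors. Gaussian concentration gives $\|W_LH\|_F\le\|H\|\big(\sqrt{rd}+\sqrt{2\log(2/\delta)}\big)$ except with probability $\delta/2$. Finally, $\|\Phi\|_F\le\sqrt r\|\Phi\|$. ∎

## 7 Proof of the Main Theorem

Set $D=4\sqrt\kappa D_0$, and let $\mathcal K$ be the ball of radius $D/\sqrt L$ around $\theta(0)$. With a large enough constant in (1), we have $9D/\sqrt q\le\frac1{50}$, and Propositions 6.4 and 6.5 hold together with probability at least $1-\delta$. On that event,
$$\|G(\theta')^\top G(\theta'')-I\|\le\tfrac15+\tfrac2{50}\sqrt{\tfrac65}+\tfrac1{2500}<\tfrac14\qquad\text{for all }\theta',\theta''\in\mathcal K.\tag{5}$$

Write $e_t=\ell(t)-\mathsf{OPT}$. Then
$$2\lambda_re_t\le\|R_t\|_F^2\le2\lambda_1e_t,\qquad e_0\le\frac{\lambda_1D_0^2}{2d},\qquad\bar\eta\le\frac1{3\lambda_1}.\tag{6}$$
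We establish two statements by induction:

- $\mathcal A(t)$: $\ \theta(t)\in\mathcal K$.
- $\mathcal B(t)$: $\ e_{t+1}\le e_t-\frac13\bar\eta\|R_t\|_F^2$.

Statement $\mathcal A(0)$ is immediate, and the two claims below complete the induction. By (6), $\mathcal B(t)$ gives $e_{t+1}\le(1-\frac23\bar\eta\lambda_r)e_t$, which proves Theorem 4.1.

**Claim 7.1.** *$\mathcal A(t)$ and $\mathcal A(t+1)$ imply $\mathcal B(t)$.*

*Proof.* Since $\mathcal K$ is convex, (5) gives $\|\bar G_t^\top G(\theta(t))-I\|\le\frac14$. Expanding the quadratic loss and using (4),
$$e_{t+1}\le e_t-\tfrac34\bar\eta\|R_t\|_F^2+\tfrac{25}{32}\lambda_1\bar\eta^2\|R_t\|_F^2\le e_t-\tfrac13\bar\eta\|R_t\|_F^2.\qquad∎$$

**Claim 7.2.** *$\mathcal A(0),\dots,\mathcal A(t)$ and $\mathcal B(0),\dots,\mathcal B(t-1)$ imply $\mathcal A(t+1)$.*

*Proof.* For $s<t$, statement $\mathcal B(s)$ and (6) give
$$\sqrt{e_s}-\sqrt{e_{s+1}}\ge\tfrac16\sqrt{2\lambda_r}\;\bar\eta\|R_s\|_F .$$
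Summing yields $\sum_{s<t}\bar\eta\|R_s\|_F\le3D_0\sqrt{\kappa/d}$. Since $e_t\le e_0$, we also have $\bar\eta\|R_t\|_F\le D_0/(3\sqrt d)$. By (5), $\|G\|\le\sqrt{5/4}$ on $\mathcal K$. So (4) gives
$$\|\theta(t+1)-\theta(0)\|\le\sqrt{\tfrac54}\cdot\tfrac{10}3\,D_0\sqrt{\kappa/L}\le D/\sqrt L.\qquad∎$$

## 8 Conclusion

In a Gaussian linear network, reliable propagation of the forward signal controls the gradients, the curvature and the convergence of gradient descent. Nearly linear width is necessary in every architecture, while dense connectivity is not. Our proofs use multilinearity and Gaussian weights, so they do not cover identity shortcuts, weights tied across layers, or nonlinear activations. Whether Theorem 4.4 extends to several examples and outputs remains open.

# Appendix

## A Proof of Theorem 4.3

Let $f_{ab}=\sqrt d\,F_{ab}$, and let $Z$ be the signal of the $b$-th basis vector of $\mathbb R^r$. By Cauchy–Schwarz,
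$$\mathbb EZ^{3/4}\le(\mathbb E\sqrt Z\cdot\mathbb EZ)^{1/2}\le\sqrt h .$$
The variable $f_{ab}$ is distributed as $\sqrt Z$ times an independent standard normal. By Lemma 6.1, each $\|\nabla_jf_{ab}\|$ is distributed as $\sqrt Z$. All of these variables therefore have $L^{3/2}$ norm at most $h^{1/3}$.

Let $M$ be the supremum of $\sum_{a,b}\big(|f_{ab}|+\|\nabla f_{ab}\|/L\big)$ over the ball of radius $L^{-1/2}$ around $\theta(0)$. Lemma 6.3 with $p=\frac32$, $D=1$ and $\tau=0$ gives $\mathbb EM\le4e\,rd\,h^{1/3}$. So $M\le h^{1/6}$ with the stated probability. In that case, throughout the ball,
$$\|F\|_F\le h^{1/6}\le1,\qquad\|\nabla\ell\|\le\lambda_1(1+\|\Phi\|)\,L\,h^{1/6}.$$
By induction, the iterates stay in the ball while the step sizes obey the stated budget. This proves the first claim.

For (2), fix a unit $x$ and set
$$z_i=W_i\cdots W_1x,\qquad Z_i=\mathbb E[Z(x)\mid w_1,\dots,w_i].$$
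Then $Z_0=1$, and $Z_i=\|Q_i^{1/2}z_i\|^2$ for a deterministic $Q_i\succeq0$. Given the earlier layers, $Q_i^{1/2}z_i$ is a centered Gaussian vector. Its covariance has trace $Z_{i-1}$ and rank at most $k=\min(m_i,n_i)$.

For independent standard normals $g_a$, the function $\alpha\mapsto\mathbb E(\sum_{a\le k}\alpha_ag_a^2)^{1/2}$ is concave and symmetric. At fixed $\sum\alpha_a$, it is largest when all $\alpha_a$ are equal. Hence
$$\mathbb E\big[\sqrt{Z_i}\mid w_1,\dots,w_{i-1}\big]\le\sqrt{Z_{i-1}}\;\mathbb E\sqrt{\chi_k^2/k}.$$
The last factor is below one for every $k$ and equals $1-\frac1{4k}+O(k^{-2})$, so it is at most $e^{-c/k}$. Iterating proves (2). ∎

## B Proof of Proposition 4.5

Define $Q_{L-1}=I$ and $Q_{i-1}=\sum_aS_{i,a}Q_iS_{i,a}^\top$. Then $Z_i=\|z_iQ_i^{1/2}\|_F^2$ is a martingale from $Z_0=1$ to $Z_{L-1}=Z$.

Given the earlier layers, the $k_i$ rows of $z_iQ_i^{1/2}$ are i.i.d. centered Gaussian vectors. Diagonalizing their covariance shows that $Z_i/Z_{i-1}$ is conditionally a convex combination of $\chi^2_{k_i}/k_i$ variables. For integers $1\le s\le k/4$,
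$$\mathbb E(\chi_k^2/k)^s=\prod_{a=0}^{s-1}\Big(1+\frac{2a}k\Big),\qquad\mathbb E(\chi_k^2/k)^{-s}=\prod_{a=1}^s\Big(1-\frac{2a}k\Big)^{-1},$$
and both products are at most $e^{4s^2/k}$.

Put $\beta=\sum1/k_i$ and $s=\lfloor1/(200\beta)\rfloor$. If $s=0$, the claim follows from $q\ge-\log2$. Otherwise, convexity of $u\mapsto u^{\pm s}$ gives $\mathbb EZ^{\pm s}\le e^{4s^2\beta}\le e^{s/50}$. Since $\psi(z)\le2(z/1.05)^s+(0.95/z)^s$, we obtain $\mathbb E\,\psi(Z)\le3e^{-s/40}$. ∎

## C Proof of Proposition 4.6

Let $z_i=W_i\cdots W_1x$ and $y_i(v)=m\,z_i(v)^2$. Put $\mu_1\equiv1$ and $\mu_i=\pi_iy_{i-1}$. Given the earlier layers, the coordinates of $z_i$ are independent Gaussians. Thus $y_i(v)=g_{i,v}^2\,\mu_i(v)$, where the $g_{i,v}$ are i.i.d. standard normal. Unrolling this recursion gives
$$Z=\mathbb E_{\rm walk}\prod_{i=1}^{L-1}g_{i,v_i}^2,\tag{7}$$
where $v_{L-1}$ is uniform. Every $v_i$ is then uniform, because the $\pi_i$ are doubly stochastic.

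**Part 1.** Since $\mathbb Eg^4=3$, equation (7) gives
$$\mathbb EZ^2=\mathbb E\prod_i\big(1+2\cdot\mathbf 1\{v_i=v_i'\}\big).$$
Expand the product over sets of layers. In each nonempty set, a meeting at the top layer has probability $1/m$. By the Markov property, summing over the position of each further meeting costs a factor of at most $\nu$. Therefore
$$\operatorname{Var}Z\le\frac{2L}m\sum_{k\ge0}(2\nu)^k=\frac{2L}{m(1-2\nu)}.$$
Now use $\psi(z)\le5(z-1)^2$.

**Part 2.** Start a walk at layer $j$ from a distribution $p_j$, and let $p_i$ be its law at layer $i\le j$. Telescoping gives
$$\langle p_j,y_j\rangle-1=\sum_{i\le j}\sum_vp_i(v)\,\mu_i(v)\,(g_{i,v}^2-1).$$
In lexicographic order, the summands are martingale differences. For martingale differences $\xi_a$ and $k\ge2$, one has $\|\sum\xi_a\|_{L^k}^2\le(k-1)\sum\|\xi_a\|_{L^k}^2$ (Rio, 2009). Since $\|g^2-1\|_{L^k}\le Ck$,
$$\|\langle p_j,y_j\rangle-1\|_{L^k}^2\le Ck^3\Big(\sum_{i\le j}\|p_i\|^2\Big)\max_{i\le j,\,v}\|\mu_i(v)\|_{L^k}^2.\tag{8}$$

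Take $k=c_0\nu^{-1/3}$ for a small universal constant $c_0$. The claim is trivial if $k<2$, so assume $k\ge2$.

For $p_j=\pi_{j+1}(v,\cdot)$, we have $\langle p_j,y_j\rangle=\mu_{j+1}(v)$, and the sum in (8) is at most $\nu$. Induction on $j$ then gives $\|\mu_j(v)\|_{L^k}\le2$ for all $j$ and $v$.

For uniform $p_{L-1}$, the sum is $(L-1)/m$. This is at most $2\nu$, because $\nu\ge(L-2)/m$. So (8) gives $\|Z-1\|_{L^k}\le1/(20e)$. Since $\psi(z)\le(20|z-1|)^k$, we conclude that $q\ge k$.

**Part 3.** Let $\frac12<s<1$. Each row satisfies $\sum_u\pi_i(v,u)^s\le2^{1-s}$. Applying the subadditivity of $u\mapsto u^s$ to (7) gives
$$\mathbb EZ^s\le m^{1-s}\big(2^{1-s}\,\mathbb E|g|^{2s}\big)^{L-1}=m^{1-s}\Big(\frac{\Gamma(s+1/2)}{\Gamma(3/2)}\Big)^{L-1}.$$
The gamma function is increasing at $\frac32$, since its minimum on $(0,\infty)$ is at $1.46\ldots$. So the ratio is below one for some fixed $s$. Finally, $\mathbb E\sqrt Z\le(\mathbb EZ^s)^{1/(2s)}$. ∎

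## D Proof of Theorem 4.4

Write $f=F$, which is now a scalar. Put $y=1+|\Phi|$ and $a=\delta^2\sqrt\zeta$. Let $\phi_s$ be the flow of the vector field $\nabla f/L$, along which $f$ is nondecreasing, and let $\Lambda_s=\int_0^sf(\phi_u\theta)\,du$.

Euler's identity gives $\|\phi_s\theta\|^2=\|\theta\|^2+2\Lambda_s$. So the forward flow exists as long as $f$ stays bounded above. The flow preserves volume, because $f$ is harmonic. A change of variables therefore shows that, for measurable $\Theta\ge0$,
$$\mathbb E\big[\Theta(\phi_s\theta)\,e^{-\Lambda_s};\ \phi_s\theta\text{ exists}\big]\le\mathbb E\,\Theta(\theta).\tag{9}$$

**Reaching level $a$.** If $f$ stays below $a$ until time $1/a$, then $\Lambda_{1/a}\le f(\phi_{1/a}\theta)/a$. Apply (9) with $\Theta=e^{f/a}\mathbf 1\{f\le a\}$. Since $f$ is distributed as $\sqrt Z$ times an independent standard normal, this event has probability at most
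$$e\Pr\big[|f|\le\delta\sqrt\zeta\big]+e^{-1/\delta}\le7\delta .$$

**Reaching level $y$.** Let $\omega=Lf^2/\|\nabla f\|^2$. This is the harmonic mean of the variables $f^2/\|\nabla_jf\|^2$, each of which is $\chi_1^2$. Bounding it by their arithmetic mean and using convexity gives $\mathbb Ee^{\omega/4}\le\sqrt2$. Integrate (9) against $ae^{-as}ds$. By Markov's inequality, except with probability $\delta$, the forward orbit satisfies
$$\int a\,e^{\omega/4-\Lambda_s-as}\,ds\le2/\delta .$$

Let $s_0\le1/a$ be the first time at which $f\ge a$, and use $u=\Lambda_s-\Lambda_{s_0}$ as a clock from then on. While $f<y$, we have
$$\Lambda_s+as\le2+2u,\qquad ds\ge\frac{du}y,\qquad\frac{d\log f}{du}=\frac1\omega .$$
Hence $\int e^{\omega/4-2u}du\le e^{B/4}$ over this period, where $B=4\log(2e^2y/(a\delta))$.

Suppose $f<y$ for $0\le u\le n$, with $n$ an integer. For $1\le k\le n$, Jensen's inequality gives $\int_{k-1}^k\omega\,du\le8k+B$, and then $\int_{k-1}^k du/\omega\ge1/(8k+B)$. Therefore
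$$\log\frac ya\ge\sum_{k=1}^n\frac1{8k+B}\ge\frac18\log\frac{n+1}{1+B}.$$
Since $s-s_0\le u/a$, we obtain $f\ge y$ by time
$$S=(2+B)(y/a)^8/a\le\big(y/(\zeta\delta)\big)^C .$$

**Returning to gradient flow.** Negating $w_1$ negates $f$. So, except with a further probability $8\delta$, the backward orbit satisfies $f\le-y$ within time $S$.

Gradient flow is $\theta(t)=\phi_{s(t)}\theta(0)$ with $\dot s=L(\Phi-f)$. Along it, $\Phi-f$ keeps its sign and does not increase in absolute value. It follows that
$$Lt\,|f(\theta(t))-\Phi|\le|s(t)|\le S,$$
which is the claimed bound. ∎
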